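# The Minimax Cost of Batch Noise and Compression under $(L_0,L_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compagnoni et al. (2025) proved that an SDE model of distributed compressed SGD (DCSGD) converges under $(L_0,L_1)$-smoothness and affine-variance noise, subject to a stepsize condition involving the unknown expected gradient norm. We determine the complexity of the underlying discrete problem. The noise needs only a $p$-th moment, $p\in(1,2]$, which may grow with the gradient. For $N$ identical clients with compression rate $\omega$, the minimax number of rounds to reach $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ is, up to factors depending only on $p$,

$$\frac{\Delta(L_0+L_1\varepsilon)}{\varepsilon^2}\left(1+\frac{\omega+B}{N}+\sqrt{\frac{\omega B}{N}}\right),\qquad B=\Big(\sigma_1+\frac{\sigma_0}{\varepsilon}\Big)^{\frac p{p-1}}.$$

We also find the complexity for non-identical clients, for algorithms with local steps, and for memoryless algorithms such as DCSGD, which must pay $\omega B/N$ in place of its square root. The lower bounds cover randomized algorithms. The upper bounds come from a method that clips before compressing and learns the clipping level from the compressed messages.

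## 1 Introduction

Three effects determine how many rounds a server and its clients need to train a model:

1. **Batch noise.** Its size can grow with the gradient, and its variance can be infinite.
2. **Compression.** Its error scales with the transmitted vector, so it magnifies outliers.
3. **Adaptivity.** When curvature grows with the gradient, the stepsize must follow a gradient norm that the server sees only through noisy, compressed messages.

**What existing guarantees leave open.** Theorem 4.2 of Compagnoni et al. (2025) treats these effects together. It concerns a continuous-time surrogate and needs finite variance. Its stepsize condition contains $\mathbb E\|\nabla f(X_t)\|$, which the authors note is unavailable in advance. For identical clients and a constant schedule, its bound reaches $\varepsilon^2$ only after order

$$\frac{\Delta(L_0+L_1)(1+\omega)\sigma_0^2}{N\varepsilon^4}\tag{1}$$

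rounds, in our notation. Other work gives tight or nearly tight rates in two separate settings: heavy tails without compression (Liang and Luo, 2026), and compression with bounded variance and $L_1=0$ (Tyurin et al., 2024; Tyurin, 2025).

**Our approach: clipping at a learned scale.** Each client sends a smoothly clipped gradient and a companion scalar, both through its compressor. The mean of the scalar controls the clipping bias and the variance of both messages. The server can therefore detect a wrong clipping level before it moves.

**Contributions.**

1. **Conceptual: exact complexities.** We match upper and lower bounds, without logarithmic gaps, for three classes of algorithms and arbitrary client parameters (Theorem 4.3).
2. **Technical: a discrete-time guarantee.** Our method has a deterministic stability condition and tolerates infinite variance (Theorem 4.2). For $p=2$ its $\varepsilon^{-4}$ term is $\Delta L_0\sigma_0^2/(N\varepsilon^4)$, which removes both $\omega$ and $L_1$ from (1).
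3. **Practical: the limits of normalization.** In the worst case, no server-side processing of DCSGD's messages removes the product of noise and compression (Theorem 4.1).

| Reference | Dynamics | $p<2$ | Affine noise | $L_1>0$ | Compression | Lower bound |
|---|---|---|---|---|---|---|
| Compagnoni et al. (2025), Thm. 4.2 | SDE | ✗ | ✓ | ✓ | ✓ | none |
| Khirirat et al. (2024) | Discrete | ✗ | ✗ | ✓ | ✓ | none |
| Tyurin et al. (2024); Tyurin (2025) | Discrete | ✗ | ✗ | ✗ | ✓ | zero-respecting |
| Liu and Zhou (2025) | Discrete | ✓ | ✓ | ✓ | ✗ | for $L_1=\sigma_1=0$ |
| Liang and Luo (2026) | Discrete | ✓ | ✗ | ✓ | ✗ | randomized |
| **This work** | Discrete | ✓ | ✓ | ✓ | ✓ | randomized |

*Table 1: The closest guarantees for nonconvex objectives.*

## 2 Related Work

**Generalized smoothness and heavy tails.** The $(L_0,L_1)$ condition is due to Zhang et al. (2020). Liu and Zhou (2025) analyze normalized momentum SGD under essentially our noise model. Liang and Luo (2026) settle the single-node complexity for $\sigma_1=0$, with the criterion $\mathbb E\|\nabla f\|\le\varepsilon$. Their rate is the case $N=1$, $\omega=\sigma_1=0$ of ours.

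**Compression.** Khirirat et al. (2024) study normalized error feedback under $(L_0,L_1)$-smoothness. For $p=2$ and $L_1=\sigma_1=0$, the square-root term is due to Shadowheart SGD (Tyurin et al., 2024). We borrow its batching, repeated compression and weighted aggregation, and our $\tau_*$ is an analogue of its equilibrium time. Tyurin (2025) proves lower bounds with local steps in that setting, up to logarithms, for zero-respecting algorithms with random sparsifiers. Our lower bounds use a different compressor, so they do not replace his statements about sparsifiers.

**Techniques.** Our hard instance builds on the chain and random rotation of Carmon et al. (2020) and the Bernoulli oracle of Arjevani et al. (2023). Huang et al. (2022) combined such chains with compressors. Liang and Luo (2026) also use a hyperbolic function to tie curvature to the gradient.

Choosing a threshold from a truncated second moment appears in robust statistics (Wang et al., 2021). Andrew et al. (2021) update clipping levels multiplicatively. Our Lyapunov argument is in the style of stochastic trust-region analyses (Chen et al., 2018).

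**Positioning.** To our knowledge, no optimal rate was known for compression under infinite-variance noise, even when $L_1=\sigma_1=0$. Nor was one known for compression with $L_1>0$ or $\sigma_1>0$, even when $p=2$.

## 3 Preliminaries

**Distributed setup.** As in Compagnoni et al. (2025), the $N$ clients sample gradients of a common objective $f\in C^2(\mathbb R^d)$. We start at $x_0=0$ and assume $f(0)-\inf f\le\Delta$. Client $i$ observes $\nabla f(x)+Z_i(x)$ and communicates through a compressor $\mathcal C_i$. Every oracle or compressor call uses fresh, independent randomness.

**Definition 3.1.** The function $f$ is $(L_0,L_1)$-smooth if $\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|$ for all $x$. Here $L_0,L_1\ge0$ are not both zero.

**Definition 3.2.** Let $p\in(1,2]$. Client $i$ has affine $p$-th moment noise if, for all $x$,

$$\mathbb EZ_i(x)=0,\qquad \big(\mathbb E\|Z_i(x)\|^p\big)^{1/p}\le\sigma_{0,i}+\sigma_{1,i}\|\nabla f(x)\|.$$

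The affine-variance assumption of Compagnoni et al. implies this with $p=2$, after multiplying their constants $\sigma_{0,i},\sigma_{1,i}$ by $\sqrt d$. We drop their requirements of symmetry and a density.

**Definition 3.3.** The compressor $\mathcal C_i$ is unbiased with rate $\omega_i\ge0$ if $\mathbb E\,\mathcal C_i(v)=v$ and $\mathbb E\|\mathcal C_i(v)-v\|^2\le\omega_i\|v\|^2$ for all $v$.

An instance satisfying these assumptions is *admissible*.

**Algorithms.** In one *round*, each client draws one stochastic gradient and sends one vector through its compressor. The server then broadcasts anything it wishes. All decisions are measurable functions of the information available and a shared random seed. We distinguish three classes:

- **Central.** The server chooses the query points and the output. A client's vector may depend on its whole history.
- **Memoryless.** The algorithm is central, and a client's vector depends only on its current sample, the broadcasts and the seed.
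- **Local.** Clients choose their own query points. A client fixed in advance produces the output after the last broadcast.

DCSGD is memoryless. It remains so under any schedule, normalization or momentum that the server computes from its messages.

The *complexity* of a class is the least $T$ such that, in every dimension, some $T$-round algorithm of the class achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ on all admissible instances.

## 4 Theoretical Results

**Notation.** Put $q=p/(p-1)\ge2$ and

$$\Lambda=L_1+\frac{L_0}\varepsilon,\qquad \kappa=\frac{\Delta\Lambda}{\varepsilon},\qquad B_i=\Big(\sigma_{1,i}+\frac{\sigma_{0,i}}\varepsilon\Big)^q,\qquad \Gamma(x)=\varepsilon+\|\nabla f(x)\|.$$

For $\tau\ge1$, let

$$w_i(\tau)=\frac{\tau}{\tau+\omega_i}\cdot\frac{\tau}{\tau+B_i},\qquad W(\tau)=\sum_{i=1}^Nw_i(\tau).$$

Let $\tau_*$ be the least positive integer with $W(\tau_*)\ge1/2$. The three classes have the *multipliers*

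$$M_{\rm mem}=1+\frac1{W(1)},\qquad M_{\rm cen}=\tau_*,\qquad M_{\rm loc}=\min\Big\{\tau_*,\ 1+\min_iB_i\Big\}.$$

**Overview.** We first show what each class cannot do. We then introduce a method and show that it meets all three limits. Proofs are in the appendices.

### 4.1 On the Limits of Normalizing DCSGD

**Theorem 4.1 (Lower bounds).** There are an absolute constant $\kappa_0\ge1$ and a constant $c_p>0$, depending only on $p$, with the following property. Fix a class with multiplier $M$, and let $\kappa\ge\kappa_0$ and $T\le c_p\kappa M$. For all sufficiently large $d$ and every $T$-round algorithm of the class, there is an admissible instance on which

$$\mathbb P\big(\|\nabla f(\hat x)\|\ge2\varepsilon\big)\ge\tfrac12 .$$

**Takeaways.** For identical clients, $M_{\rm mem}=1+(1+\omega)(1+B)/N$. In the hard instance, a useful sample and a successful transmission are both rare. A memoryless client needs them in the same round, whatever stepsize the server uses. A client with memory can keep the sample and resend it.

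### 4.2 Clipping Before Compression: A New Method

A natural attempt is to average $\tau$ samples, send the average $\tau$ times, and normalize at the server. For identical clients, the standard $p$-th moment estimate of the relative error then contains the term $(1+\omega/\tau)^{1/2}(B/(N\tau))^{1/q}$. When $\omega=B=N$, making this small requires $\tau\gtrsim N^{q/(q+2)}$. This is polynomially larger than $\tau_*\asymp\sqrt N$ for every $p<2$.

We therefore clip at the clients. The appropriate level is proportional to the unknown $\Gamma(x)$, and a level that is too low can hide the gradient. To detect this, we use the maps

$$\mathrm{cl}_\theta(g)=\frac{\theta^2g}{\theta^2+\|g\|^2},\qquad \mathrm{en}_\theta(g)=\frac{\theta\|g\|^2}{\theta^2+\|g\|^2}.$$

Together they form an inverse stereographic projection, and they satisfy

$$\|\mathrm{cl}_\theta(g)\|^2+\mathrm{en}_\theta(g)^2=\theta\,\mathrm{en}_\theta(g).\tag2$$

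In a *transmission* of a map, a client averages $\tau$ fresh gradients at the current iterate, applies the map, and sends the result $\tau$ times. The server averages the compressed copies. This takes $2\tau-1$ rounds. A scalar is sent as a multiple of $e_1$ and read from the first coordinate.

**Scale-tracking DCSGD.** Fix $\varepsilon,\eta>0$ and positive integers $\tau,J,K$. Set $\lambda_i=w_i(\tau)/W(\tau)$ and $R_0=2(\Delta/\eta+\varepsilon)$. For $k=0,\dots,K-1$:

1. Client $i$ sets $\theta_i=30^q(1+B_i/\tau)R_k$. It makes $J$ transmissions of $\mathrm{cl}_{\theta_i}$ and $J$ of $\mathrm{en}_{\theta_i}$.
2. The server averages over repetitions, and over clients with weights $\lambda_i$. This gives a vector $\hat\mu$ and a scalar $\hat\zeta$, respectively.
3. With $\hat\Gamma=\varepsilon+\|\hat\mu\|+|\hat\zeta|$, the server sets

$$(x_{k+1},R_{k+1})=\begin{cases}(x_k,\ 2R_k)&\text{if }\hat\Gamma>3R_k,\\ (x_k,\ R_k/2)&\text{if }\hat\Gamma<R_k/3,\\ \big(x_k-\frac{\eta}{R_k}\hat\mu,\ R_k\big)&\text{otherwise.}\end{cases}$$

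The output is $\hat x=x_{\hat k}$, where $\hat k\in\{0,\dots,K-1\}$ is drawn with probability proportional to $1/R_k$. The method uses at most $4\tau JK$ rounds. It is central, and it is memoryless when $\tau=1$.

### 4.3 Results Derived via Our Method

**Theorem 4.2 (Unbiased compression, affine heavy-tailed noise).** Suppose that

$$\eta\le\frac1{2000\Lambda},\qquad J\,W(\tau)\ge4\cdot10^6\cdot30^q.\tag3$$

Then, on every admissible instance,

$$\big(\mathbb E\|\nabla f(\hat x)\|^2\big)^{1/2}\le\frac{500\Delta}{\eta K}+1200\,\varepsilon .$$

**Takeaways.** Condition (3) involves only the problem constants. The computable scale $R_k$ takes the role that $\mathbb E\|\nabla f(X_t)\|$ has in the SDE analysis. The bound is in mean square even when the noise has infinite variance.

**Theorem 4.3 (Main result).** Let $\kappa\ge\kappa_0$. Up to factors depending only on $p$, the complexities of the memoryless, central and local classes are $\kappa M_{\rm mem}$, $\kappa M_{\rm cen}$ and $\kappa M_{\rm loc}$. For identical clients,

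$$M_{\rm mem}=1+\frac{(1+\omega)(1+B)}N,\qquad M_{\rm cen}\asymp1+\frac{\omega+B}N+\sqrt{\frac{\omega B}N},\qquad M_{\rm loc}=\min\{M_{\rm cen},1+B\}.$$

**Takeaways.** **(i)** The geometry enters only through $\kappa$. **(ii)** Heavy tails change $B$ but leave the exponents of $\omega$ unchanged. **(iii)** Client memory can give a polynomial gain: for $\omega=B=N$, it reduces the cost from $\kappa N$ to $\kappa\sqrt N$. **(iv)** Local steps improve the order only when the least noisy client does better working alone.

The method also covers the Student-$t$ setting in which Compagnoni et al. analyze distributed SignSGD. There the noise may have no mean.

**Corollary 4.4 (Sign messages, Student-$t$ noise).** Replace Definition 3.2 by the assumption that each noise coordinate is a centered Student-$t$ variable with $\nu>0$ degrees of freedom and scale at most $\sigma$. Let $\kappa\ge1$. With messages consisting of $d$ signs and one scalar, $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ is reached in

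$$O_\nu\left(\kappa\Big(1+\frac dN+\frac{d\sigma^2}{N\varepsilon^2}+\frac{d\sigma}{\sqrt N\,\varepsilon}\Big)\right)\quad\text{rounds}.$$

**Takeaways.** With a tuned constant stepsize, Theorem 4.3 of Compagnoni et al. gives the leading term $\Delta(L_0+L_1)(d\sigma^2/N+\sigma\sqrt d)\varepsilon^{-4}$ for the SDE. Our $\varepsilon^{-4}$ term is $\Delta L_0d\sigma^2/(N\varepsilon^4)$, which has a full linear speedup in $N$.

## 5 Conclusion

**Summary.** We replaced a conditional bound for an SDE by matching upper and lower bounds for discrete algorithms, under weaker noise assumptions. Optimal rates are attained by combining client memory, clipping before compression, and a scale learned from the messages.

**Limitations.** The method needs the problem constants. Its numerical constants are large and grow as $p\to1$, so it does not recover the sharp noiseless threshold $2/L_0$. We assume a common objective and free broadcasts. The lower bounds use high dimension, asymmetric noise and an erasure compressor, so particular noise laws or compressors may allow faster rates.

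## Appendix A: Convergence of Scale-Tracking DCSGD

### A.1 Geometry and estimation

**Lemma A.1.** If $\|x'-x\|\le r$, then

$$\Gamma(x')\le e^{\Lambda r}\Gamma(x),\qquad f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\Lambda e^{\Lambda r}\Gamma(x)r^2.$$

*Proof.* Definition 3.1 gives $\|\nabla^2f\|\le\Lambda\Gamma$. Along the unit-speed segment from $x$ to $x'$, we thus have $\Gamma(t)\le\Gamma(0)+\Lambda\int_0^t\Gamma$. Grönwall's inequality gives the first claim, and Taylor's formula then gives the second. ∎

Fix an iteration and condition on the past. Write $x,R,\Gamma$ for $x_k,R_k,\Gamma(x_k)$, and put $\mu=\mathbb E\hat\mu$ and $\zeta=\mathbb E\hat\zeta\ge0$.

**Lemma A.2.** We have

$$\|\mu-\nabla f(x)\|\le\frac\Gamma{10}\Big(\frac\zeta R\Big)^{1/q},\qquad \zeta\le R\Big(\frac\Gamma{10R}\Big)^p.\tag4$$

Under (3), the event

$$\mathcal E=\Big\{\|\hat\mu-\mu\|+|\hat\zeta-\zeta|\le\tfrac1{20}\sqrt{R\zeta}\Big\}$$

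has probability at least $1-1/5000$.

*Proof.* Let $Z^1,\dots,Z^\tau$ be independent copies of $Z_i(x)$, and let $\delta_t$ be independent random signs. Symmetrization, Jensen's inequality and $p\le2$ give

$$\mathbb E\Big\|\sum_tZ^t\Big\|^p\le2^p\,\mathbb E\Big\|\sum_t\delta_tZ^t\Big\|^p\le2^p\,\mathbb E\Big(\sum_t\|Z^t\|^2\Big)^{p/2}\le2^p\tau\,\mathbb E\|Z^1\|^p.$$

Also $\sigma_{0,i}+\sigma_{1,i}\|\nabla f(x)\|\le B_i^{1/q}\Gamma$. A batch average $g_i$ therefore satisfies

$$(\mathbb E\|g_i\|^p)^{1/p}\le\big(1+2(B_i/\tau)^{1/q}\big)\Gamma\le3(1+B_i/\tau)^{1/q}\Gamma=\frac\Gamma{10}\Big(\frac{\theta_i}R\Big)^{1/q}.\tag5$$

Let $t_i=\|g_i\|^2/(\theta_i^2+\|g_i\|^2)$ and $\zeta_i=\theta_i\mathbb Et_i$. Then $\mathrm{cl}_{\theta_i}(g_i)=(1-t_i)g_i$ and $\zeta=\sum_i\lambda_i\zeta_i$. By Hölder's inequality, (5) and $t_i^q\le t_i$,

$$\|\mathbb E\,\mathrm{cl}_{\theta_i}(g_i)-\nabla f(x)\|\le\mathbb E[t_i\|g_i\|]\le\frac\Gamma{10}\Big(\frac{\zeta_i}R\Big)^{1/q}.$$

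Averaging over $i$ and using concavity proves the first part of (4). Next, $t_i\le(\|g_i\|/\theta_i)^p$ and $p/q=p-1$, so (5) gives $\zeta_i\le R(\Gamma/(10R))^p$. This proves the second part.

An average of $\tau$ compressions of $v$ has mean $v$ and second moment at most $(1+\omega_i/\tau)\|v\|^2$. By independence and (2),

$$\mathbb E\|\hat\mu-\mu\|^2+\mathbb E|\hat\zeta-\zeta|^2\le\frac1J\sum_i\lambda_i^2\Big(1+\frac{\omega_i}\tau\Big)\theta_i\zeta_i=\frac{30^qR\zeta}{JW(\tau)}.$$

If $\zeta=0$, then $\mathcal E$ holds almost surely. Otherwise, Markov's inequality gives $\mathbb P(\mathcal E^c)\le800\cdot30^q/(JW(\tau))\le1/5000$. ∎

### A.2 One iteration

**Lemma A.3.** On $\mathcal E$, doubling implies $\Gamma\ge2R$, and halving implies $\Gamma\le R/2$. A gradient step implies $R/5\le\Gamma\le4R$ and $\|\hat\mu-\nabla f(x)\|\le\Gamma/2$.

*Proof.* **Case 1: $\Gamma>10R$.** If $\zeta\ge4R$, then $\hat\zeta\ge\frac{39}{40}\zeta>3R$. If $\zeta<4R$, then (4) and $q\ge2$ give $\|\hat\mu-\nabla f(x)\|\le\Gamma/5+R/10$, so $\hat\Gamma\ge\frac45\Gamma-R/10>3R$. Either way the method doubles.

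**Case 2: $\Gamma\le10R$.** By (4), $\zeta\le\Gamma/10\le R$ and $\|\mu-\nabla f(x)\|\le\Gamma/10$. Hence

$$|\hat\Gamma-\Gamma|\le\|\hat\mu-\nabla f(x)\|+|\hat\zeta|\le\Gamma/5+R/20.$$

Thus $\hat\Gamma>3R$ forces $\Gamma\ge2R$, and $\hat\Gamma<R/3$ forces $\Gamma\le R/2$. If $R/3\le\hat\Gamma\le3R$, then $R/5\le\Gamma\le4R$, and the error is at most $\Gamma/5+\Gamma/4\le\Gamma/2$. ∎

Write $\Gamma_k=\Gamma(x_k)$ and define

$$\Psi_k=\frac{\Gamma_k^2}{R_k}+R_k\ge2\Gamma_k,\qquad V_k=\frac{f(x_k)-\inf f}\eta+\Psi_k.$$

**Lemma A.4.** Under (3), we always have $V_{k+1}\le V_k+2\Psi_k$. On $\mathcal E$, we have $V_{k+1}\le V_k-\Psi_k/100+8\varepsilon$.

*Proof.* A change of scale leaves $x_k$ fixed and at most doubles $\Psi_k$. On $\mathcal E$ it gives $\Psi_{k+1}\le\frac45\Psi_k$. To see this, put $a=\Gamma^2/R^2$ and apply Lemma A.3. Doubling has $a\ge4$, so $a/2+2\le\frac45(a+1)$. Halving has $a\le\frac14$, so $2a+\frac12\le\frac45(a+1)$.

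A gradient step has $\|\hat\mu\|\le3R$, so its length is at most $3\eta$. By Lemma A.1 and $\Lambda\eta\le1/2000$,

$$V_{k+1}-V_k\le-\frac{\langle\nabla f(x),\hat\mu\rangle}R+\frac92\Lambda\eta e^{3\Lambda\eta}\Gamma+(e^{6\Lambda\eta}-1)\Psi_k\le-\frac{\langle\nabla f(x),\hat\mu\rangle}R+\frac{\Psi_k}{200}.$$

This is always at most $3\Gamma+\Psi_k/200\le2\Psi_k$. On $\mathcal E$, Lemma A.3 gives

$$\frac{\langle\nabla f(x),\hat\mu\rangle}R\ge\frac{(\Gamma-\varepsilon)^2-\Gamma^2/2}R\ge\frac{\Gamma^2}{2R}-8\varepsilon\ge\frac{\Psi_k}{52}-8\varepsilon.$$

The claim follows because $\frac1{52}-\frac1{200}>\frac1{100}$. ∎

### A.3 Proof of Theorem 4.2

For $0\le k\le K$, let

$$Y_k=V_k+\frac1{200}\sum_{j<k}\Psi_j+8\varepsilon(K-k)\ \ge\ \Psi_k>0.$$

By Lemma A.4, we always have $Y_{k+1}\le Y_k+3\Psi_k$, and hence $Y_{k+1}^2\le Y_k^2+15Y_k\Psi_k$. On $\mathcal E$, we have $Y_{k+1}\le Y_k-\Psi_k/200$, and hence $Y_{k+1}^2\le Y_k^2-Y_k\Psi_k/200$. Since $15/5000<(1-1/5000)/200$, the sequence $Y_k^2$ is a supermartingale. In particular,

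$$\mathbb E\Big(\sum_{k<K}\Psi_k\Big)^2\le200^2\,Y_0^2.$$

Given the trajectory, the Cauchy–Schwarz and AM–GM inequalities bound the mean of $\Gamma_{\hat k}^2$:

$$\frac{\sum_k\Gamma_k^2/R_k}{\sum_k1/R_k}\le\frac{\big(\sum_k\Gamma_k^2/R_k\big)\big(\sum_kR_k\big)}{K^2}\le\Big(\frac{\sum_k\Psi_k}{2K}\Big)^2.$$

Therefore $(\mathbb E\Gamma_{\hat k}^2)^{1/2}\le100Y_0/K$.

It remains to bound $Y_0$. If $\nabla f(0)\ne0$, apply Lemma A.1 to a step of length $\eta$ along $-\nabla f(0)$. This gives $-\Delta\le-\eta(\Gamma_0-\varepsilon)+\eta\Gamma_0/2$, that is, $\Gamma_0\le R_0$. The same bound is trivial if $\nabla f(0)=0$. Hence $\Psi_0\le2R_0$ and $Y_0\le5\Delta/\eta+12\varepsilon K$, which proves the theorem. ∎

## Appendix B: Lower Bounds

### B.1 The objective

Fix smooth nondecreasing functions $\psi:\mathbb R\to[0,1]$ and $\varphi:\mathbb R\to[0,4]$ such that:

- $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$;
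- $\varphi'=1$ on $[-1,1]$ and $\varphi'=0$ outside $[-2,2]$.

Let $h(a,b)=\psi(-a)\varphi(-b)-\psi(a)\varphi(b)$, so that $|h|\le4$. For $y\in\mathbb R^n$, with $y_0=1$, set

$$H_j(y)=4n+\sum_{l=1}^jh(y_{l-1},y_l)\quad(0\le j\le n),\qquad H_{n+1}(y)=H_n(y)-\int_0^{y_n}\psi(|t|)\,dt.$$

Let $U\in\mathbb R^{d\times n}$ have orthonormal columns $u_1,\dots,u_n$. For $\alpha>0$, define

$$s(x)=\sqrt{1+\alpha^2\|x\|^2},\qquad y(x)=\frac{U^\top x}{s(x)},\qquad F_j(x)=s(x)H_j(y(x)).$$

For $j\le n$, the function $F_j$ depends on $U$ only through $u_1,\dots,u_j$. The *level* of $x$ is $\ell(x)=\max\{0\le j\le n:|y_j(x)|\ge\frac12\}$.

Finally, let $\chi(0)=0$, with $\chi'(t)=1$ for $t\ge0$ and $\chi'(t)=1/\cosh(t/n)$ for $t<0$. Put $\tilde f=\chi\circ F_{n+1}$, which is $C^2$.

**Lemma B.1.** There are an absolute constant $C_1\ge1$ and an $\alpha>0$, depending only on $n$, such that:

- (a) $\tilde f(0)-\inf\tilde f\le6n$ and $\|\nabla^2\tilde f\|\le C_1\min\{1,\|\nabla\tilde f\|\}$;
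- (b) $\|\nabla F_{j+1}-\nabla F_j\|\le C_1$ for $j<n$;
- (c) if $\ell(x)=j<n$, then $\nabla\tilde f(x)=\nabla F_{j+1}(x)$ and $\|\nabla\tilde f(x)\|\ge\frac12$.

*Proof.* Write $H=H_{n+1}$ and $F=F_{n+1}$. All $O(\cdot)$ constants in this proof are absolute.

Every summand of $H$ is nonincreasing in each coordinate. If $l$ is the first index with $|y_l|<1$, then $\partial_lH\le-1$. If there is no such index, the integral gives $\partial_nH\le-1$. Hence $1\le\|\nabla H\|=O(\sqrt n)$ everywhere.

The Hessian of $H$ is tridiagonal with bounded entries, so its norm is $O(1)$. Its $l$-th row and column vanish when $|y_l|>2$. Moreover, $E_j(y):=H_j(y)-\langle y,\nabla H_j(y)\rangle$ is $O(n)$ uniformly in $y$, because each link $h$ and the integral contribute $O(1)$.

With $A=U-\nabla s\,y^\top$, differentiation gives

$$\nabla F_j=U\nabla H_j(y)+E_j(y)\nabla s,\qquad \nabla^2F=\frac1sA\,\nabla^2H(y)\,A^\top+E_{n+1}(y)\nabla^2s.$$

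Here $s\ge1$, $\|\nabla s\|\le\alpha$ and $\|\nabla^2s\|\le\alpha^2$. In $A$, we may replace by zero every $y_l$ with $|y_l|>2$ without changing the product. After this replacement, $\|A\|\le1+2\alpha\sqrt n$. Taking $\alpha$ to be a small absolute multiple of $1/n$ gives (b), together with

$$\tfrac12\le\|\nabla F\|=O(\sqrt n),\qquad \|\nabla^2F\|=O(1).$$

Since $|\chi''|\le\chi'/n$, we obtain

$$\|\nabla^2\tilde f\|\le\chi'(F)\big(\|\nabla^2F\|+\|\nabla F\|^2/n\big)=O(\chi'(F)).$$

Also $\chi'(F)\le\min\{1,2\|\nabla\tilde f\|\}$, $F(0)\le4n$ and $\inf\chi=-\pi n/2$. This proves (a).

If $\ell(x)=j<n$, then the integral and all links beyond the $(j+1)$-st vanish near $x$. There $F=F_{j+1}\ge0$, so $\tilde f=F$. This proves (c). ∎

### B.2 The instance

Set $\kappa_0=384C_1$, $n=\lfloor\kappa/(96C_1)\rfloor\ge4$ and $\rho=4C_1/\Lambda$. Define $f(x)=4\varepsilon\rho\,\tilde f(x/\rho)$. By Lemma B.1(a), its initial gap is at most $24\varepsilon\rho n\le\Delta$, and

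$$\|\nabla^2f\|\le\tfrac\Lambda4\min\{4\varepsilon,\|\nabla f\|\}\le L_0+L_1\|\nabla f\|.$$

By Lemma B.1(c), $\|\nabla f(x)\|\ge2\varepsilon$ whenever $\ell(x/\rho)<n$.

**Oracle.** Let $D=(8C_1)^q$ and $a_i=\min\{1,D/B_i\}$, with $a_i=1$ if $B_i=0$. Each call by client $i$ draws $\xi_i\sim\mathrm{Bernoulli}(a_i)$. If $j=\ell(x/\rho)$ equals $n$, the oracle returns $\nabla f(x)$. Otherwise it returns

$$4\varepsilon\Big[\nabla F_j+\frac{\xi_i}{a_i}\big(\nabla F_{j+1}-\nabla F_j\big)\Big](x/\rho).$$

This is unbiased, and it is exact when $a_i=1$. When $a_i<1$, we have $\mathbb E|\xi_i/a_i-1|^p\le2a_i^{1-p}$. The noise then has $L^p$ norm at most

$$8C_1\varepsilon a_i^{-1/q}=\sigma_{0,i}+\sigma_{1,i}\varepsilon\le\sigma_{0,i}+\sigma_{1,i}\|\nabla f(x)\|.$$

**Compressor.** Let $r_i=1/(1+\omega_i)$. With probability $r_i$ the message is *delivered*, and $\mathcal C_i(v)=v/r_i$. Otherwise $\mathcal C_i(v)=0$. This satisfies Definition 3.3, so the instance is admissible for every $U$.

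### B.3 Reduction to counters

Give the server a counter $P$ and client $i$ a counter $P_i$, all initially zero. At the start of a round, let $Q_i=P_i$ in the local class and $Q_i=P$ in the other two. The counters are then updated in two stages:

1. **Sampling.** Set $P_i\leftarrow\max\{P_i,Q_i+\xi_i\}$.
2. **Communication.** Replace $P$ by the maximum of $P$ and the counters of the clients whose messages were delivered. Then set $P_i\leftarrow\max\{P_i,P\}$. In the memoryless class, set $P_i\leftarrow P$ instead.

The counters depend only on the oracle and compressor coins.

**Lemma B.2.** Let $U$ be uniformly random and let $d\ge n+16n(NT+1)/\alpha^2$. With probability at least $3/4$, the level $\ell(\hat x/\rho)$ is at most the final counter of the node that outputs $\hat x$.

*Proof.* Condition on the seed and all coins. Consider a modified run in which the oracle computes the level using only indices $j\le\min\{Q_i,n\}$. Its answer depends only on the query and on the columns of $U$ with index at most $Q_i+\xi_i$.

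By induction over the stages, everything a node may use in this run is a function of the columns with index at most its counter. So each query is a function of the columns with index at most $Q=Q_i$. The same holds for the output, with $Q$ the final counter of its node.

Let $x$ be one of these $NT+1$ points, and let $Q<l\le n$. Given $u_1,\dots,u_Q$, the vector $u_l$ is uniform on the unit sphere of their orthogonal complement. Since $\|v\|/s(v)\le1/\alpha$ for all $v$,

$$\mathbb E\,y_l(x/\rho)^2\le\frac1{\alpha^2(d-n)}.$$

By Markov's inequality and a union bound, all these coordinates are smaller than $\frac12$ in absolute value with probability at least $3/4$. On that event the modified oracle always computes the true level. The two runs then coincide, and the output has level at most $Q$. ∎

### B.4 Growth of the counters

**Lemma B.3.** If $T\le nM/(56D)$, the counter of the output node reaches $n$ with probability at most $1/4$.

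*Proof.* The largest counter grows by at most one per round. If $M\le2$, then $T<n$ and we are done. Assume $M>2$.

**Memoryless class.** The counter $P$ grows only if some client has both $\xi_i=1$ and a delivery in the same round. Since $a_i\le2D/(1+B_i)$, this has probability at most

$$\sum_ia_ir_i\le2DW(1)\le4D/M.$$

Markov's inequality gives the claim.

**Central and local classes.** Put $\tau=M-1\ge M/2$. Since $W$ is nondecreasing and $1<\tau\le\tau_*-1$, we have $W(\tau)<\frac12$. Let $c_i=\tau/(\tau+\omega_i)$. Call client $i$ *noisy* if $B_i>\tau/2$, and *quiet* otherwise. In the local class every client is noisy, because $B_i\ge M-1$.

A quiet client has $w_i(\tau)\ge\frac23c_i$, so $\sum_{\rm quiet}c_i\le\frac34$. In particular, each quiet client has $\omega_i\ge\tau/3$, and hence $r_i\le4c_i/\tau$. Therefore

$$\sum_{\rm quiet}r_i\le3/\tau.\tag6$$

A noisy client has $a_i\le2D/\tau$ and $a_i\le3D/(\tau+B_i)$. Thus $\sum_{\rm noisy}c_ia_i\le3DW(\tau)/\tau\le2D/\tau$. In the local class, we now redefine $c_i=1$ for the output client. In both classes, the noisy clients then satisfy

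$$a_i\le\frac{2D}\tau,\qquad \sum_{\rm noisy}c_ia_i\le\frac{4D}\tau,\qquad r_i(1-c_i)\le\frac{c_i}\tau.\tag7$$

Define

$$X=2^P,\qquad X_i=2^{P_i}-2^P\ge0,\qquad \Phi=X+\sum_{\rm noisy}c_iX_i.$$

During sampling, $P_i$ grows by at most one, and only if $\xi_i=1$. By (7), the conditional expected increase of $\Phi$ is at most

$$\sum_{\rm noisy}c_ia_i(X+X_i)\le\frac{4D}\tau\Phi.$$

During communication, $X$ grows by at most the sum of $X_i$ over delivered messages. Those $X_i$ become zero, and no other $X_i$ grows. Quiet clients occur only in the central class, where $P_i\le P+1$ and hence $X_i\le X$. By (6) and (7), the conditional expected increase of $\Phi$ is at most

$$\sum_{\rm noisy}r_i(1-c_i)X_i+\sum_{\rm quiet}r_iX\le\frac3\tau\Phi.$$

Initially $\Phi=1$, so after $T$ rounds $\mathbb E\Phi\le e^{7DT/\tau}\le e^{n/4}$. If the output node's counter is at least $n$, then $\Phi\ge2^n$. This has probability at most $2^{-n}e^{n/4}\le\frac14$, since $n\ge4$. ∎

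### B.5 Proof of Theorem 4.1

Take $c_p=1/(56\cdot192\,C_1D)$. Since $n\ge\kappa/(192C_1)$, the condition $T\le c_p\kappa M$ implies the hypothesis of Lemma B.3. By Lemmas B.2 and B.3, $\ell(\hat x/\rho)<n$ with probability at least $\frac12$ over $U$ and the run. The same holds for some fixed $U$. On this event, $\|\nabla f(\hat x)\|\ge2\varepsilon$. ∎

## Appendix C: Matching the Bounds

### C.1 Proof of Theorem 4.3

The conclusion of Theorem 4.1 implies $\mathbb E\|\nabla f(\hat x)\|^2\ge2\varepsilon^2$. This gives the three lower bounds.

For the upper bounds, run the method with $\varepsilon'=\varepsilon/1700$ in place of $\varepsilon$. This multiplies $\Lambda$ by at most $1700$ and $W(\tau)$ by at least $1700^{-q}$. Take the largest $\eta$ and the smallest $J$ allowed by (3), and let $K=\lceil\Delta/(\eta\varepsilon')\rceil=O(\kappa)$. Theorem 4.2 gives $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ after

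$$O_p\big(\kappa\,\tau\,(1+1/W(\tau))\big)\tag8$$

rounds, for every $\kappa\ge1$.

The choice $\tau=1$ gives the memoryless bound, and $\tau=\tau_*$ gives the central bound. A local algorithm can run the central method and have the server broadcast the output. Alternatively, the client with the smallest $B_i$ can simulate the method alone, with no compression and $\tau=1$. By (8), this costs $O_p(\kappa(1+\min_iB_i))$ rounds. The better option gives the local bound.

For identical clients, $W(1)=N/((1+\omega)(1+B))$. The condition $W(\tau)\ge\frac12$ reads

$$(2N-1)\tau^2\ge(\omega+B)\tau+\omega B.$$

Solving this quadratic inequality gives the stated order of $\tau_*$. ∎

### C.2 Proof of Corollary 4.4

We use coordinatewise medians, following Puchkin et al. (2024). Let $m=\lfloor2/\nu\rfloor+1$, and replace each sample by the median of $2m-1$ samples. This multiplies the number of rounds by at most $2m-1$.

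The error in each coordinate is symmetric. It exceeds $\sigma t$ in absolute value only if at least $m$ of the noise samples do, which has probability $O_\nu(t^{-m\nu})$. Since $m\nu>2$, the error has mean zero and variance $O_\nu(\sigma^2)$. Definition 3.2 therefore holds with $p=2$, $\sigma_1=0$ and $\sigma_0^2=O_\nu(d\sigma^2)$.

Compress $v$ by rounding each coordinate without bias to $\pm\|v\|_\infty$. The result has squared norm $d\|v\|_\infty^2\le d\|v\|^2$, so $\omega\le d-1$. Now apply (8) with $\tau=\tau_*$. ∎
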